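\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\def\prob{\mathbb{P}}
\def\expt{\mathbb{E}}
\def\indicator{\mathbf{1}}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{The Empirical Mean is Minimax for Heavy-tailed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing minimax policies for the heavy-tailed Multi-Armed Bandit (MAB) problem truncate, skip or down-weight large rewards. We show that this is unnecessary. Adding a fixed credit to the total reward of each arm and acting greedily on the resulting averages is minimax optimal, up to an absolute constant, for every noise class that is closed under convex order. The class may vary across arms and need not have any moment beyond the first. For a common class, the minimax regret with $K$ arms and horizon $T$ is of order $K\sup\expt|\xi_1+\dots+\xi_{T/K}|$, where the $\xi_i$ are noise samples. We then determine what robustness does buy. Under a moment of order $1+\epsilon$ and a fixed gap, the best regret of an index policy that discounts $r$ rewards per arm is of order $T^{1/(1+(r+1)\epsilon)}$. The case $r=\infty$ gives a translation invariant policy with both minimax and logarithmic regret, which answers a question of Wei and Srivastava.
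\end{abstract}

\section{Introduction}

An agent who learns by trial and error has to decide how much bad experience justifies abandoning an action. The decision is delicate when outcomes are heavy-tailed, because one extreme outcome can outweigh all the others. The stochastic MAB problem of Robbins~\cite{robbins} is the basic model for this decision. The agent repeatedly selects one of $K$ arms with unknown mean rewards, and is judged by the \emph{regret}, the expected reward lost over $T$ rounds relative to the best arm.

Two kinds of guarantee are commonly sought. \emph{Distribution-dependent} bounds involve the gaps between the means and can be logarithmic in $T$~\cite{lai,auer}. \emph{Distribution-free} bounds hold however small the gaps are, and the best such bound is the minimax regret. For bounded rewards it is of order $\sqrt{KT}$ and is attained by MOSS~\cite{moss}.

Bubeck et al.~\cite{bubeck} considered rewards with a moment of order $1+\epsilon$ only. Since the empirical mean then concentrates poorly, they replaced it with robust estimators. They obtained logarithmic regret, and a worst-case regret within a logarithmic factor of their lower bound $\Omega(K^{\frac{\epsilon}{1+\epsilon}}T^{\frac{1}{1+\epsilon}})$. Wei and Srivastava~\cite{wei} removed this factor with Robust MOSS, which saturates the rewards around zero. They observed in simulations that MOSS itself can become unstable, and they left open the design of a translation invariant alternative.

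Later policies with the minimax rate also treat large rewards specially, through influence functions, skipping or clipping~\cite{leelim,huang,chen}. Other work addresses asymptotically exact distribution-dependent regret~\cite{agrawal,baudry} and unknown moments~\cite{genalti,do}. The unmodified empirical mean was used by Vakili et al.~\cite{vakili}, who obtain regret $O(T^{\frac{1}{1+\epsilon}})$ on a fixed instance, with a constant that diverges as the gaps shrink.

In this paper, we ask how much robustness a bandit policy needs. We give two answers.

\emph{For minimax regret, it needs none.} We determine the minimax regret up to absolute constants for arbitrary arm-dependent noise classes that are closed under convex order (Theorems~\ref{thm:lower} and~\ref{thm:main}). It is attained by the index $\bar\mu_n+a/n$, where $\bar\mu_n$ is the empirical mean of $n$ rewards. This policy is translation invariant, stores one sum and one count per arm, and has an anytime version. To our knowledge, no policy based on empirical means was known to be minimax optimal under heavy tails, even with finite variance. The result contains the worst-case rate of~\cite{wei}. It also gives sharp rates for Pareto tails, for arms with different tail exponents, and for noise with no moment beyond the first.

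\emph{To profit from a gap, it needs a quantifiable amount.} For index policies that can discount $r$ rewards per arm, we find the optimal regret as a function of $K$, $T$ and the gap, for every fixed $r$ (Theorems~\ref{thm:gap} and~\ref{thm:price}). At $r=0$ a gap is of no use. Logarithmic regret is possible exactly when $r$ is at least logarithmic. The policy with $r=\infty$ solves the problem posed in~\cite{wei}.

A bonus proportional to $1/n$ is not new. It has been used with light-tailed rewards to control the tail of the regret~\cite{simchi} and in reinforcement learning~\cite{leeoh}. In convex optimization, unclipped gradient methods were recently shown to be optimal in expectation under heavy tails~\cite{liu,fatkhullin}. Our analysis borrows the drift method of queueing theory~\cite{lindley,kingman}, and our complexity measure is a multi-armed form of the $K$-function of Klass~\cite{klass}.

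Section~\ref{sec:background} formulates the problem and proves the lower bound. Section~\ref{sec:algo} defines the policies, which are analyzed in Sections~\ref{sec:analysis} and~\ref{sec:gap}. Section~\ref{sec:examples} works out examples, and Section~\ref{sec:conclusions} concludes.

\section{Background \& Problem Description}\label{sec:background}

\subsection{Stochastic MAB Problem}
Let $T\ge K\ge2$ and $m=T/K$. The $n$-th pull of arm $k$ returns $X_{k,n}=\mu_k+\xi_{k,n}$. The noise variables $\xi_{k,n}$ are independent and have mean zero, and their law depends only on $k$. We write $S_{k,n}=\xi_{k,1}+\dots+\xi_{k,n}$, and drop $k$ when discussing a single arm. Let $\mu^*=\max_k\mu_k$ and $\Delta_k=\mu^*-\mu_k$. If arm $k$ is pulled $N_k$ times in $T$ rounds, the regret is
\[R_T=\sum_{k}\Delta_k\,\expt[N_k].\]
We place no restriction on the means, so trying each arm once can be arbitrarily costly. We therefore define the minimax regret net of this cost:
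\[R_T^*=\inf_{\text{policies}}\ \sup_{\text{instances}}\Big(R_T-\sum_k\Delta_k\Big).\]

\subsection{Problem Description: MAB with Arbitrary Tails}
A variable $\xi'$ is below $\xi$ in \emph{convex order} if $\expt F(\xi')\le\expt F(\xi)$ for every convex $F:\mathbb{R}\to\mathbb{R}$.

\begin{assumption}\label{ass1}
The noise law of arm $k$ belongs to a known nonempty class $\mathcal N_k$ of zero-mean laws with $\sup_{\mathcal N_k}\expt|\xi|<\infty$.
\end{assumption}
\begin{assumption}\label{ass2}
Every law that is below a member of $\mathcal N_k$ in convex order belongs to $\mathcal N_k$.
\end{assumption}

Assumption~\ref{ass2} says that only upper bounds on the noise are known. It holds for any class defined by upper bounds on expectations of convex functions, and our regret upper bounds do not use it. The main example is the \emph{moment class}
\begin{equation}\label{eq:moment}
\expt|\xi|^{p}\le u^{p},\qquad p=1+\epsilon,\quad \epsilon\in(0,1].
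\end{equation}
We write $q=p/\epsilon$, so that $1/p+1/q=1$ and $q\ge2\ge p$.

We measure noise with the Huber function~\cite{huber}. For $a\ge0$, let
\[H_a(x)=\int_0^{|x|}\!\min\{t/a,1\}\,dt,\quad \psi_k(a)=\sup_{\mathcal N_k}\expt H_a(\xi),\]
where $H_0(x)=|x|$. The function $\psi_k$ is nonincreasing and lower semicontinuous. Hence the following minima exist:
\begin{align}
\delta_T&=\min_{a_1,\dots,a_K\ge0}\max\Big\{\frac1T\sum_k a_k,\ \max_k\psi_k(a_k)\Big\},\label{eq:delta}\\
a_{k,T}&=\min\{a\ge0:\psi_k(a)\le\delta_T\}.\nonumber
\end{align}
Note that $\sum_k a_{k,T}\le T\delta_T$ and that $a_{k,T}$ is nondecreasing in $T$. We will show that the minimax regret is of order $T\delta_T$. For the moment class, $\min\{t/a,1\}\le(t/a)^\epsilon$ gives
\begin{equation}\label{eq:psi}
\psi(a)\le u^p a^{-\epsilon}/p .
\end{equation}

\subsection{Robust MOSS for Worst-Case Regret}
Robust MOSS~\cite{wei} assumes $\expt|X|^p\le u^p$ for the rewards themselves. This implies~\eqref{eq:moment} with $2u$ in place of $u$, and also $\Delta_k\le2u$. Its index is an average of rewards saturated around zero, plus a bonus proportional to $u[\ln_+(m/n)/n]^{1/q}$, where $\ln_+(x)=\max\{\ln x,1\}$. Its regret is at most $C_\epsilon uK^{1/q}T^{1/p}+2uK$, where the constant $C_\epsilon$ proved in~\cite{wei} diverges as $\epsilon\to0$.

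\subsection{A Lower Bound for the Minimax Regret}
We first find two nearly indistinguishable arms inside an arbitrary class.

\begin{lemma}\label{lem:pair}
Let $b,\delta>0$ satisfy $\psi_k(b)>\delta$.

(i) There are $\xi$ with law in $\mathcal N_k$ and a function $v$ such that $|v|\le1$, $xv(x)\ge0$, $\expt[\xi v(\xi)]=\delta$ and $\expt[v(\xi)^2]\le\delta/b$.

(ii) Under Assumption~\ref{ass2}, there are reward laws $f^0,f^1$ with noise in $\mathcal N_k$, with means $0$ and $\delta/16$, and with $\KL(f^0,f^1)\le\delta/(32b)$.
\end{lemma}
\begin{proof}
Choose $\xi$ with $\expt H_b(\xi)>\delta$, and let $\beta=\expt[\xi H_b'(\xi)]=\expt\min\{\xi^2/b,|\xi|\}$. Then $\delta<\beta\le\expt|\xi|$ and $\expt[H_b'(\xi)^2]\le\beta/b$. Thus $v=(\delta/\beta)H_b'$ satisfies (i).

Let $\chi=(v-\expt v(\xi))/4$. Then $|\chi|\le1/2$, $\expt\chi(\xi)=0$, $\expt[\xi\chi(\xi)]=\delta/4$ and $\expt[\chi(\xi)^2]\le\delta/(16b)$. For $i\in\{0,1\}$, let $Y_i$ be zero with probability $1/2$, and otherwise have density $1+i\chi$ with respect to the law of $\xi$. Let $f^i$ be the law of $Y_i/2$. Its mean is $i\delta/16$. By convexity of the divergence,
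\[\KL(f^0,f^1)\le-\tfrac12\expt\ln(1+\chi(\xi))\le\tfrac12\expt[\chi(\xi)^2]\le\frac{\delta}{32b}.\]

It remains to show that $(Y_i-\expt Y_i)/2$ is below $\xi$ in convex order. Both have mean zero, so it suffices to test convex $F$ with $F\ge F(0)=0$. For such $F$, the bound on the density gives $\expt F(Y_i)\le\expt F(\xi)$. Let $\xi_-$ be the negative part of $\xi$. Since $0\le\expt Y_i\le\delta/8\le\expt\xi_-$,
\[F(-\expt Y_i)\le F(-\expt\xi_-)\le\expt F(-\xi_-)\le\expt F(\xi).\]
Averaging these two bounds and using convexity gives $\expt F((Y_i-\expt Y_i)/2)\le\expt F(\xi)$.
\end{proof}

\begin{theorem}\label{thm:lower}
Under Assumptions~\ref{ass1} and~\ref{ass2}, every policy has $R_T\ge T\delta_T/80$ on some instance whose gaps are all at most $\delta_T/16$.
\end{theorem}
\begin{proof}
Assume $\delta_T>0$ and set $\delta=0.99\,\delta_T$. Let $\alpha_k\in[0,\infty]$ be the least $a$ with $\psi_k(a)\le\delta$. By~\eqref{eq:delta}, $\sum_k\alpha_k>T\delta$. Relabel the arms so that $\alpha_1$ is the smallest, and let $\mathcal A=\{k\ge2:\alpha_k>0\}$. We can choose $b_k\in(0,\alpha_k)$ for $k\in\mathcal A$ with $\sum_{\mathcal A}b_k\ge T\delta/2$. Lemma~\ref{lem:pair} provides laws $f_k^0,f_k^1$ for each of these arms.

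In instance $0$, arm $1$ always pays $\delta/32$, each $k\in\mathcal A$ has law $f_k^0$, and any remaining arm pays zero. Zero noise is allowed by Assumption~\ref{ass2}. Some $k\in\mathcal A$ has $\expt_0N_k\le2b_k/\delta$. Instance $1$ replaces the law of this arm by $f_k^1$.

By the chain rule~\cite[Lemma 15.1]{book}, the divergence between the laws of the two histories is $\expt_0[N_k]\KL(f_k^0,f_k^1)\le1/16$. Pinsker's inequality gives $\expt_1N_k-\expt_0N_k\le0.18\,T$. The two regrets therefore sum to at least
\[\frac{\delta}{32}\big(\expt_0N_k+T-\expt_1N_k\big)\ge\frac{0.82\,T\delta}{32}\ge\frac{T\delta_T}{40},\]
and one of them is at least half of this.
\end{proof}

\section{A Minimax Policy without Robust Estimation}\label{sec:algo}
Both policies below pull each arm once and then always pull the arm with the largest index. Ties go to the smallest label. Adding a constant to all rewards adds the same constant to all indices, so both policies are translation invariant.

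\subsection{Credit-Greedy}
At time $t$, an arm $k$ that has been pulled $n$ times has index
\begin{equation}\label{eq:index}
g^k_{n}(t)=\frac{a_k(t)+X_{k,1}+\dots+X_{k,n}}{n}.
\end{equation}
We call $a_k(t)$ the \emph{credit} of the arm. Credit-Greedy uses $a_k(t)=a_{k,T}$, and its anytime version uses $a_k(t)=a_{k,t}$.

\subsection{Saturation around the Index}\label{sec:sat}
For the moment class~\eqref{eq:moment}, we also define a family of policies with a parameter $r\in\{0,1,\dots,\infty\}$. For real $n>0$, let
\begin{gather*}
\ell_n=\min\{r+1,\ \ln_+(m/n)\},\\
b_n=u\Big[\frac{11\,n}{\ell_n}\Big(\frac mn\Big)^{1/\ell_n}\Big]^{1/p},\qquad c_n=\frac{6\ell_nb_n}{n}.
\end{gather*}
The \emph{$r$-saturated index} $g_n\in\mathbb R\cup\{\infty\}$ of an arm with rewards $X_1,\dots,X_n$ is the supremum of all $\theta$ such that
\begin{equation}\label{eq:satindex}
\max_{|J|\le r}\Big[\sum_{i\notin J}(X_i-\theta)-|J|\,b_n\Big]+nc_n\ge0,
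\end{equation}
where $J\subseteq\{1,\dots,n\}$. The left side is continuous and nonincreasing in $\theta$. In words, up to $r$ rewards may be raised to $\theta-b_n$. For $r=0$ this is~\eqref{eq:index} with credit $6u(11m)^{1/p}$. For $r=\infty$ every reward is saturated from below, at a level that moves with the index.

\section{Analysis of Credit-Greedy}\label{sec:analysis}
The empirical mean has no exponential concentration in our setting, so we rely on a drift inequality.

\subsection{Properties of the Empirical Mean}
Fix an arm and $a\ge0$, and suppose that $\expt H_a(\xi)\le d$. Let $G_a(x)=H_a(\max\{x,0\})$. This function is convex, and its right derivative changes by at most $\min\{|t|/a,1\}$ over a distance $|t|$. Hence $G_a(x+t)\le G_a(x)+G_a'(x)t+H_a(t)$. Its slope is one beyond $a$. Therefore, for all $x$ and all $y\ge0$,
\begin{align}
\expt G_a(x\pm\xi)&\le G_a(x)+d,\label{eq:noise}\\
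G_a(x-y)&\le G_a(x)-y\,\indicator\{x-y\ge a\}.\label{eq:drift}
\end{align}
Iterating~\eqref{eq:noise} and using $\max\{x,0\}\le a/2+G_a(x)$ gives
\begin{equation}\label{eq:sum}
\expt G_a(\pm S_n)\le nd,\qquad \expt|S_n|\le a+2nd .
\end{equation}

The first lemma controls underestimation at all sample sizes simultaneously.

\begin{lemma}\label{lem:ruin}
For every $z>0$,
\[\prob\big(\exists n\ge1:\ S_n+zn\le-a\big)\le d/z.\]
\end{lemma}
\begin{proof}
Let $V_1=-\xi_1$ and $V_{n+1}=\max\{V_n-z,0\}-\xi_{n+1}$. By~\eqref{eq:noise} and~\eqref{eq:drift}, $\expt G_a(V_1)\le d$ and
\begin{align*}
\expt G_a(V_{n+1})&\le\expt G_a(V_n-z)+d\\
&\le\expt G_a(V_n)-z\,\prob(V_n-z\ge a)+d .
\end{align*}
Since $G_a\ge0$, summing yields $z\sum_{n\le N}\prob(V_n-z\ge a)\le(N+1)d$. Unrolling the recursion and reversing the order of $\xi_1,\dots,\xi_n$ shows that $V_n-z$ has the law of $\max_{1\le i\le n}(-S_i-zi)$. The summands thus increase to the probability in the statement. Divide by $N$ and let $N\to\infty$.
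\end{proof}

The second lemma controls overestimation. It counts only pulls that are actually made, which matters because $\sum_n\prob(S_n\ge yn)$ can be infinite.

\begin{lemma}\label{lem:occupation}
Let $y>0$. Under any policy, let $N$ be the number of pulls of the arm in $T$ rounds. Let $M$ count those made when the number $n\ge0$ of its earlier pulls satisfies $S_n+a\ge yn$. Then
\[y\,\expt M\le 3a/2+y+d\,\expt N.\]
\end{lemma}
\begin{proof}
Consider the potential $G_a(W_n)$, where $W_n=2a+y+S_n-yn$. It starts at $3a/2+y$, is nonnegative, and changes only when the arm is pulled. The condition $S_n+a\ge yn$ is the same as $W_n-y\ge a$. At a pull the new noise is independent of the past. By~\eqref{eq:noise} and~\eqref{eq:drift}, the conditional expected change of the potential is then at most $d-y\,\indicator\{S_n+a\ge yn\}$. Summing over the $T$ rounds proves the claim.
\end{proof}

\subsection{Distribution-free Regret Bound}
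The following theorem is our main result.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass1}, Credit-Greedy satisfies
\[R_T\le11\,T\delta_T+\sum_k\Delta_k\]
on every instance. The anytime version satisfies the same bound, with $17$ in place of $11$, for all $T\ge K$. More generally, for any deterministic nondecreasing credits with $\max_k\psi_k(a_k(t))\le d_t$,
\begin{equation}\label{eq:general}
R_T\le3\sum_ka_k(T)+2Td_T+6\sum_{t\le T}d_t+\sum_k\Delta_k .
\end{equation}
\end{theorem}

\begin{remark}
The tail $d/z$ in Lemma~\ref{lem:ruin} is not integrable. Integrating it for the best arm, as in the analyses of~\cite{moss,wei}, would lose a logarithm. We avoid this loss by following two arms. An underestimate below half the smallest gap is harmless, and one far above that gap matters only if a second arm is underestimated too.
\end{remark}

\begin{proof}
We may assume that some arm is suboptimal. Call a pull of a suboptimal arm $k$ \emph{optimistic} if it is the initial pull or if the index of the arm is at least $\mu_k+\Delta_k/2$.

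\noindent\textbf{Step 1:} We bound the regret of optimistic pulls. Since $a_k(t)\le a_k(T)$, each optimistic pull of arm $k$ is counted in Lemma~\ref{lem:occupation} with $a=a_k(T)$, $y=\Delta_k/2$ and $d=d_T$. Their expected regret is at most
\[3a_k(T)+\Delta_k+2d_T\,\expt N_k .\]
Summing over $k$ gives all terms of~\eqref{eq:general} except the third.

\noindent\textbf{Step 2:} Fix $t>K$ and write $d=d_t$. Relabel the arms so that arm $1$ is optimal and arm $2$ has the smallest positive gap $\gamma$. Define
\[Z_i=\sup_{n\ge1}\frac{-S_{i,n}-a_i(t)}{n},\qquad D=\min\{Z_1,\ \gamma+Z_2\}.\]
The largest index at time $t$ is at least $\mu^*-D$. If a suboptimal arm $k$ receives a non-optimistic pull at time $t$, the largest index is below $\mu^*-\Delta_k/2$. Hence $D>\Delta_k/2\ge\gamma/2$, and the regret of that pull is at most $2D\,\indicator\{D>\gamma/2\}$.

\noindent\textbf{Step 3:} The variables $Z_1$ and $Z_2$ depend on different reward sequences, so they are independent. Lemma~\ref{lem:ruin} gives $\prob(D>x)\le d/x$ for $x>0$, and
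\[\prob(D>x)\le\frac{d^2}{x(x-\gamma)}\qquad\text{for }x>\gamma.\]
Let $x_0=\max\{d,\gamma/2\}$, and write
\[\expt\big[D\,\indicator\{D>\gamma/2\}\big]=\int_0^\infty\prob\big(D>\max\{x,\gamma/2\}\big)\,dx.\]
The integral over $[0,x_0]$ is at most $d$, whichever value $x_0$ takes. The rest is at most
\[\int_{x_0}^{3x_0}\frac dx\,dx+\int_{3x_0}^\infty\frac{d^2}{x(x-2x_0)}\,dx\le\frac{3\ln3}{2}\,d\le2d.\]
The expected regret of a non-optimistic pull at time $t$ is thus at most $6d_t$. This proves~\eqref{eq:general}.

\noindent\textbf{Step 4:} For a known horizon, take $d_t=\delta_T$ and recall that $\sum_ka_{k,T}\le T\delta_T$. For the anytime version, take $d_t=\delta_t$. If $\lambda\ge1$, then $H_{a/\lambda}\le\lambda H_a$. Substituting the credits $a_{k,T}/\lambda$ with $\lambda=\sqrt{T/t}$ in the definition of $\delta_t$ gives $\delta_t\le\delta_T\sqrt{T/t}$. Hence $\sum_{t\le T}\delta_t\le2T\delta_T$, and the constant $17$ follows.
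\end{proof}

Combining the two theorems identifies the minimax regret. For a common class, it is of order $T$ times the worst expected error of an empirical mean of $T/K$ samples.

\begin{corollary}\label{cor:formula}
Under Assumptions~\ref{ass1} and~\ref{ass2}, if $T\ge10K$, then
\[T\delta_T/160\le R_T^*\le11\,T\delta_T.\]
If moreover all arms have the same class $\mathcal N$ and $m$ is an integer, then
\[\frac{K}{480}\sup_{\mathcal N}\expt|S_m|\le R_T^*\le33K\sup_{\mathcal N}\expt|S_m| .\]
\end{corollary}
\begin{proof}
The instance in Theorem~\ref{thm:lower} has $\sum_k\Delta_k\le T\delta_T/160$, which gives the first claim. For the second, it suffices to show that
\[m\delta_T/3\le\sup_{\mathcal N}\expt|S_m|\le3m\delta_T.\]
This is a version of Klass's estimate~\cite{klass}, and we include a short proof. The upper bound is~\eqref{eq:sum} with $a=a_{1,T}\le m\delta_T$. For the lower bound, let $0<\delta<\delta_T$, so that $\psi(m\delta)>\delta$. Take $\xi$ and $v$ from Lemma~\ref{lem:pair}(i) with $b=m\delta$. With $\mathrm i$ the imaginary unit,
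\begin{align*}
\expt|S_m|&\ge\big|\expt\big[S_m e^{\mathrm i\sum_{l\le m}v(\xi_l)}\big]\big|\\
&\ge m\,\expt[\xi\sin v(\xi)]\,\big(\expt\cos v(\xi)\big)^{m-1}\\
&\ge m\,\frac{5\delta}6\Big(1-\frac1{2m}\Big)^{m-1}\ge\frac{m\delta}{3}.
\end{align*}
Now let $\delta\uparrow\delta_T$.
\end{proof}

\section{Analysis of Limited Robustness}\label{sec:gap}
Credit-Greedy spends its whole credit on a bad arm, however large the gap. We now determine how much robustness is needed to do better. Throughout this section the noise lies in the moment class~\eqref{eq:moment}. The letters $c,C$ denote positive constants that depend only on $\epsilon$ and may change between lines.

Let $\mathcal E(\Delta)$ be the set of instances whose gaps all lie in $\{0\}\cup[\Delta,2u]$. With $j$ ranging over integers, define
\[\Phi_r(\Delta)=u\min_{1\le j\le r+1}\ j\,\big[m\,(u/\Delta)^{j-1}\big]^{\frac1{1+\epsilon j}} .\]
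In the proofs we scale so that $u=1$. Then, with $\Lambda=m\Delta^q$,
\[\Phi_r(\Delta)=\Delta^{-1/\epsilon}F_r(\Lambda),\quad F_r(\Lambda)=\min_{1\le j\le r+1}j\Lambda^{\frac1{1+\epsilon j}}.\]
At one extreme, $\Phi_0=m^{1/p}$. At the other, $F_\infty(\Lambda)$ is of order $1+\ln\Lambda$ for $\Lambda\ge1$.

\subsection{Properties of the Saturated Index}
Examining separately the ranges where $\ell_n$ is constant and where $\ell_n=\ln(m/n)$ shows that $b_n$ is nondecreasing, and that
\[n^{1/q}c_n=6\cdot11^{1/p}\,\ell_n^{1/q}(m/n)^{1/(p\ell_n)}\]
is continuous and nonincreasing. Also $\ell_N\le\ell_n+\ln(n/N)$ for $N\le n$. Define $n(z)$ by $c_{n(z)}=z/(2q)$, and let
\[z_0=2qc_m=12q\,11^{1/p}m^{-1/q}.\]

\begin{lemma}\label{lem:sat}
Let $u=1$ and $z\in[z_0,1]$. For an arm with mean $\mu$, the $r$-saturated index satisfies

(i) $\prob(\inf_ng_n<\mu-z)\le3n(z)/m$,

(ii) $\expt\min\{n:g_n<\mu+z\}\le16\,n(z)$,

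(iii) $z\,n(z)\le C\Phi_r(z)$.
\end{lemma}
\begin{proof}
Write $n_*=n(z)\le m$, $\ell=\ell_{n_*}$ and $b=b_{n_*}$. Then $b=n_*z/(12q\ell)$. Since $c_{n_*}\ge6(\ell/n_*)^{1/q}$, we have $n_*\ge(12q)^2\ell$. Consequently,
\begin{equation}\label{eq:facts}
2z\le b\le\frac{n_*z}4,\qquad \frac{b^{-\epsilon}}z=\frac{(n_*/m)^{1/\ell}}{132\,q}.
\end{equation}

\noindent\textbf{Step 1:} Given i.i.d.\ increments $Y_i$ and a depth $\beta>0$, let $\sigma_0=0$. Let $\sigma_{l+1}$ be the first $n>\sigma_l$ with $Y_{\sigma_l+1}+\dots+Y_n<-\beta$. We call the finite $\sigma_l$, $l\ge1$, \emph{falls}. Suppose that fewer than $j$ falls have occurred by time $n$, and let $J$ be the set of their times. Deleting $J$ leaves at most $j$ stretches, each with sum at least $-\beta$. Thus
\begin{equation}\label{eq:falls}
|J|<j,\qquad\sum_{i\le n,\ i\notin J}Y_i\ge-j\beta .
\end{equation}
By the strong Markov property, the process starts afresh after each fall.

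\noindent\textbf{Step 2:} We treat small sample sizes. Let $N\le n_*$ be a power of two, and take $Y_i=\xi_i$, $\beta=b_N$ and $j=\lceil\ell_N\rceil\le r+1$. For $n\in[N,2N)$ we have $j\le\ell_n+2\le3\ell_n$. If fewer than $j$ falls occur by time $2N$, then by~\eqref{eq:falls} the left side of~\eqref{eq:satindex} at $\theta=\mu$ is at least $-2jb_n+6\ell_nb_n\ge0$. Hence $g_n\ge\mu$ on this block.

Doob's inequality for the submartingale $G_\beta(-S_n)$, with~\eqref{eq:psi} and~\eqref{eq:sum}, gives $\prob(\sigma_1\le t)\le2t\beta^{-p}$. So $\sigma_1$ stochastically dominates a uniform variable on $[0,\beta^p/2]$, and
\[\prob(\sigma_j\le2N)\le\frac{(4N\beta^{-p})^j}{j!}\le\Big[\frac{4e}{11}\Big(\frac Nm\Big)^{\frac1{\ell_N}}\Big]^j\le\frac Nm .\]
The sum over all these blocks is at most $2n_*/m$.

\noindent\textbf{Step 3:} We treat all $n\ge n_*$ with one event. Take $Y_i=\xi_i+z/2$, $\beta=b$ and $j=\lceil\ell\rceil\le\min\{r+1,n_*/2\}$. By Lemma~\ref{lem:ruin} and~\eqref{eq:facts},
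\[\prob(\sigma_j<\infty)\le(2b^{-\epsilon}/z)^j\le n_*/m.\]
Suppose that $\sigma_j=\infty$. By~\eqref{eq:falls}, the left side of~\eqref{eq:satindex} at $\theta=\mu-z$ is at least $-2jb_n+nz/4+nc_n$. This is nonnegative, because
\[2jb_n\le6\ell b_n\le nc_n\big(1+\ln(n/n_*)\big)\]
and $c_n\ln(n/n_*)\le c_{n_*}(n_*/n)^{1/q}\ln(n/n_*)\le qc_{n_*}/e\le z/4$. Together with Step 2, this proves (i).

\noindent\textbf{Step 4:} Let $N=\lceil n_*\rceil$ and
\[W_n=\sum_{i\le n}\big(\max\{\xi_i-z,-b\}+z/2\big).\]
For $n\ge N$ we have $b_n\ge b$ and $c_n\le z/2$, so $g_n\ge\mu+z$ implies $W_n\ge0$. It suffices to bound $\tau=\min\{n\ge N:W_n<0\}$. The increments of $W$ are at least $-b$. By~\eqref{eq:facts}, their mean is at most
\[\expt\max\{\xi,-b/2\}-z/2\le\expt H_b(\xi)-z/2\le-z/4.\]
For $t\ge N$ we have $-W_{\tau\wedge t}\le b+(W_N)_-$, and also $W_N\ge S_N-Nz/2$. Optional stopping and~\eqref{eq:sum} give
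\[\frac z4\,\expt[\tau\wedge t]\le b+\frac{Nz}2+\frac b2+Nb^{-\epsilon}\le2Nz.\]
Thus $\expt\tau\le8N\le16n_*$, which is (ii).

\noindent\textbf{Step 5:} For every integer $1\le j\le r+1$, we claim that
\[\ell^{1/q}(m/n_*)^{1/(p\ell)}\le e\,j^{1/q}(m/n_*)^{1/(pj)}.\]
If $j>\ell$, this holds because $\ell\ge\ln(m/n_*)$. If $j<\ell$, then $\ell\le\ln(m/n_*)$. With $s=\ell/j$, the ratio of the left side to the right side is then at most $(se^{1-s})^{1/p}\le1$. The case $j=\ell$ is immediate.

Therefore $z\le C(j/n_*)^{1/q}(m/n_*)^{1/(pj)}$. Raising this to the power $pj$ gives
\[(n_*z)^{1+\epsilon j}\le C^{pj}j^{\epsilon j}mz^{1-j}.\]
Since $pj/(1+\epsilon j)\le q$, taking roots and minimizing over $j$ proves (iii).
\end{proof}

\subsection{Distribution-dependent Regret Upper Bound}

\begin{theorem}\label{thm:gap}
For every $r\in\{0,1,\dots,\infty\}$, the $r$-saturated policy has $R_T\le CuK^{1/q}T^{1/p}$ on $\mathcal E(0)$. Simultaneously, for every $\Delta\in[um^{-1/q},2u]$,
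\[R_T\le CK\,\Phi_r(\Delta)\quad\text{on }\mathcal E(\Delta).\]
For $r=\infty$ the latter bound reads
\[R_T\le CK\Big(\frac{u^{p}}{\Delta}\Big)^{1/\epsilon}\ln_+\Big(\frac TK\Big(\frac\Delta u\Big)^q\Big).\]
\end{theorem}
\begin{proof}
For $r=0$, use~\eqref{eq:general} and~\eqref{eq:psi}. Let $r\ge1$ and consider an instance in $\mathcal E(\Delta)$, where $\Delta\ge0$. Put $z=\max\{\Delta/2,z_0\}$.

Suboptimal arms with $\Delta_k<2z$ exist only if $\Delta<2z_0$. They cost at most $2z_0T\le CKm^{1/p}$. If $m^{-1/q}\le\Delta<2z_0$, this is at most $CK\Phi_r(\Delta)$, since $\Phi_r(\Delta)\ge\Delta^{-1/\epsilon}\ge cm^{1/p}$. If $z>1$ there are no other suboptimal arms, so assume $z\le1$.

Let $Z=\mu^*-\inf_ng_n^*$ for some optimal arm. An arm with $\Delta_k\ge2\max\{z,Z\}$ is never pulled again once its index is below $\mu_k+\Delta_k/2$. Hence the arms with $\Delta_k\ge2z$ cost at most
\begin{align*}
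&\sum_{k:\Delta_k\ge2z}16\Delta_k\,n(\Delta_k/2)+2T\,\expt\big[\min\{Z,1\}\indicator\{Z>z\}\big]\\
&\qquad\le CK\Big(\Phi_r(z)+\int_z^1\frac{\Phi_r(x)}x\,dx\Big),
\end{align*}
by Lemma~\ref{lem:sat} and the monotonicity of $\Phi_r$.

The $j$-th term in $\Phi_r(x)$ is proportional to $x^{-(j-1)/(1+\epsilon j)}$, and $(j-1)/(1+\epsilon j)\in[1/3,1/\epsilon]$ for $j\ge2$. Since $mz^q\ge1$, the second term at $x=z$ is at most twice the first. Thus $\Phi_r(x)\le2(z/x)^{1/3}\Phi_r(z)$ for $x\ge z$, and the cost above is at most $CK\Phi_r(z)$. Finally, $\Phi_r(z)\le m^{1/p}$, and $\Phi_r(z)\le\Phi_r(\Delta/2)\le2^{1/\epsilon}\Phi_r(\Delta)$ when $\Delta>0$.
\end{proof}

The policy with $r=\infty$ is translation invariant, minimax optimal, and has logarithmic distribution-dependent regret. This answers the question in~\cite{wei}.

\subsection{Distribution-dependent Regret Lower Bound}
In this subsection, an \emph{index policy} pulls each arm once and then maximizes $g_n^k(X_{k,1},\dots,X_{k,n})$, with ties going to the smallest label. The deterministic functions $g_n^k$ are arbitrary. They may depend on $T$, $K$, $u$, $\epsilon$ and even $\Delta$, but not on the current time.

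\begin{definition}
An index policy \emph{discounts at most $r$ rewards} if
\[g_n^k(x_1,\dots,x_n)\le g_n^k(y,\dots,y)\]
whenever $n>r$ and the $n-r$ largest $x_i$ have average $y$.
\end{definition}

Every function of $n$ and the empirical mean satisfies this with $r=0$. A mean that trims or winsorizes $r$ rewards on each side, plus any deterministic bonus, satisfies it with parameter $r$. So does the $r$-saturated index. Indeed, for $n>r$ it is the maximum over $0\le i\le r$ of the average of the $n-i$ largest rewards plus $(nc_n-ib_n)/(n-i)$, and these averages increase with $i$.

\begin{theorem}\label{thm:price}
Let $r<\infty$ and $um^{-1/q}\le\Delta\le u/8$. Every index policy that discounts at most $r$ rewards has
\[\sup_{\mathcal E(\Delta)}R_T\ge cK\max\big\{(r+1)^{-q}\,\Phi_r(\Delta),\ \Phi_{2r+1}(\Delta)\big\}.\]
\end{theorem}
\begin{proof}
Let $R$ be the supremum and $\rho=R\Delta^{1/\epsilon}/K$. Fix an integer $i\ge1$ and let $j=r+i$. We show that
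\begin{equation}\label{eq:goal}
\rho\ge c\,(i/j)^qF_{j-1}(\Lambda).
\end{equation}
The choices $i=1$ and $i=r+1$ give the theorem. We may assume $R<T\Delta/2$, since otherwise $\rho\ge\Lambda/2\ge F_{j-1}(\Lambda)/2$.

\noindent\textbf{Step 1:} Suppose that arm $1$ always pays $0$ and all other arms always pay $-\Delta$. Some arm $k\ge2$ is pulled $n_0\le R/((K-1)\Delta)\le T/2$ times. Let $n\le n_0$ minimize $g_n^k(-\Delta,\dots,-\Delta)$, and call the minimum $g$. Set $x=n\Delta^q\le2\rho$.

Now change only the law of arm $k$, to one in the moment class with mean in $[\Delta,2\Delta]$. The new instance is in $\mathcal E(\Delta)$. The other arms are pulled in the same order as before. After initialization, each of their first $T-n_0$ pulls was originally preferred to arm $k$ while its index was at least $g$.

Let $P$ be the probability that the new index of arm $k$ after $n$ rewards is at most $g$. On this event, arm $k$ cannot be pulled an $(n+1)$-th time until the other arms have received $T-n_0$ pulls. So $R\ge T\Delta P/2$, that is,
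\begin{equation}\label{eq:rho}
\rho\ge\Lambda P/2 .
\end{equation}
To verify the moment condition below, we use $\|X-\expt X\|_p\le2\|X-y\|_p$ for any constant $y$.

\noindent\textbf{Step 2:} Let arm $k$ pay $-\Delta+2\Delta/w$ with probability $w=(4\Delta)^q\le1/4$, and $-\Delta$ otherwise. This law, of the type used in~\cite{bubeck}, has mean $\Delta$ and satisfies~\eqref{eq:moment}. If its first $n$ rewards equal $-\Delta$, its index is $g$. Thus
\begin{equation}\label{eq:P1}
P\ge(1-w)^n\ge e^{-C_1x},\qquad C_1=2\cdot4^q.
\end{equation}
With~\eqref{eq:rho} and $x\le2\rho$, this gives $\rho\ge c(1+\ln\Lambda)$.

Put $L=\ln\Lambda/(qC_1)$. If $j>L$, the term numbered $\max\{1,\lceil L\rceil\}$ shows that $F_{j-1}(\Lambda)\le C(1+\ln\Lambda)$, and~\eqref{eq:goal} follows. If $x<j\le L$, then~\eqref{eq:rho} and~\eqref{eq:P1} give $\rho\ge\Lambda^{1/p}/2\ge F_{j-1}(\Lambda)/2$. Only the case $x\ge j$ remains.

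\noindent\textbf{Step 3:} Let $x\ge j$, so that $n\ge64j$. Set
\[B=3(n-r)\Delta/i,\qquad w=(6n\Delta/i)^{-p}.\]
Let arm $k$ pay $2\Delta-B$ with probability $w$, and $2\Delta$ otherwise. Since $2Bw^{1/p}\le1$, this law satisfies~\eqref{eq:moment}. Moreover,
\[nw=(i/6)(6x/i)^{-\epsilon}\le i/6,\]
so $w\le1/2$, $wB\le\Delta/2$, and the mean lies in $[\Delta,2\Delta]$.

If exactly $j$ of the first $n$ rewards are low, the $n-r$ largest have average $2\Delta-iB/(n-r)=-\Delta$. The index is then at most $g$. With $\kappa=j(i/j)^q$, we obtain
\begin{equation}\label{eq:P2}
P\ge\Big(\frac{nw}j\Big)^je^{-2nw}\ge\Big[\frac1{51}\Big(\frac\kappa x\Big)^\epsilon\Big]^j .
\end{equation}
Substituting this and $x\le2\rho$ into~\eqref{eq:rho} gives $(\rho/(c_1\kappa))^{1+\epsilon j}\ge\Lambda/j$, where $c_1=51^{-1/\epsilon}/2$. Since $j^{1/(1+\epsilon j)}\le e^{1/\epsilon}$, we conclude that $\rho\ge c\kappa\Lambda^{1/(1+\epsilon j)}$. This implies~\eqref{eq:goal}.
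\end{proof}

\begin{remark}
For each fixed $r$, Theorems~\ref{thm:gap} and~\ref{thm:price} agree in $K$, $T$, $u$ and $\Delta$. At a fixed gap, the optimal regret is of order $K(T/K)^{1/(1+(r+1)\epsilon)}$. The role of $r+1$ parallels the theory of lightly trimmed sums~\cite{mori}. When $r$ grows, the second lower bound and $\Lambda^{1/(1+\epsilon j)}\ge(\ln\Lambda)^2/(8j^2)$ show that regret of order $K\Phi_\infty(\Delta)$ requires $r+1$ to be at least of order $\ln\Lambda$. By Theorem~\ref{thm:gap}, that order also suffices.
\end{remark}

\section{Illustration}\label{sec:examples}
We evaluate the bounds in closed form in four cases.

\emph{Moment classes.} Under~\eqref{eq:moment}, take the credit $a=u(T/K)^{1/p}$. Then~\eqref{eq:psi} and~\eqref{eq:general} give
\[R_T\le\Big(3+\frac8{1+\epsilon}\Big)uK^{\frac\epsilon{1+\epsilon}}T^{\frac1{1+\epsilon}}+\sum_k\Delta_k .\]
The constant stays below $11$ as $\epsilon\to0$. For variance at most $u^2$, the leading term is $7u\sqrt{KT}$.

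\emph{Unequal tails.} Suppose that arm $k$ satisfies~\eqref{eq:moment} with its own $u_k$ and $\epsilon_k$, and that $T\ge10K$. Let $\delta$ solve
\[\sum_k(u_k/\delta)^{q_k}=T.\]
The credits $a_k=\delta(u_k/\delta)^{q_k}$ show that $\delta_T\le\delta$. If $u_k\ge\delta$, noise equal to $\pm a_k$ with total probability $(u_k/a_k)^{p_k}$, and zero otherwise, shows that $\psi_k(a_k)\ge\delta/2$. The credits of these arms sum to at least $(T-K)\delta$, so $\delta_T\ge\delta/2$. The minimax regret is therefore $T\delta$ up to absolute constants. For a common $\epsilon$, this equals $T^{1/p}(\sum_ku_k^q)^{1/q}$.

\emph{Prescribed tails.} Let the common class consist of all laws below a fixed zero-mean $\xi$ in convex order. Then $\psi(a)=\int_0^\infty\min\{t/a,1\}\prob(|\xi|>t)\,dt$. Corollary~\ref{cor:formula} gives the following orders for large $T/K$.
\begin{center}
\begin{tabular}{ll}
\hline
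Order of $\prob(|\xi|>t)$ & Order of $R_T^*$\\
\hline
$t^{-\alpha}$, $\alpha>2$ & $\sqrt{KT}$\\
$t^{-2}$ & $\sqrt{KT\ln(T/K)}$\\
$t^{-\alpha}$, $1<\alpha<2$ & $K^{1-1/\alpha}T^{1/\alpha}$\\
$t^{-1}(\ln t)^{-1-\beta}$, $\beta>0$ & $T/(\ln(T/K))^{\beta}$\\
\hline
\end{tabular}
\end{center}
In the last row, no moment of order greater than one exists.

\emph{Instability of MOSS.} MOSS is an index policy with $r=0$. In Step 1 of the proof of Theorem~\ref{thm:price}, with $u=1$ and $\Delta=1/8$, it has $n_0\le64\ln T+1$. By~\eqref{eq:P1} if $x<1$, and by~\eqref{eq:P2} with $i=j=1$ otherwise, $P\ge c(\ln T)^{-\epsilon}$. Its worst-case regret on the moment class is thus at least $cT/(\ln T)^\epsilon$ for large $T$. This gives a rigorous counterpart to the instability seen in~\cite{wei}. Theorem~\ref{thm:main} shows that changing the bonus, with the estimator left as it is, restores the optimal rate.

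\section{Conclusions and Future Direction}\label{sec:conclusions}
We determined the minimax regret of the stochastic MAB problem for all noise classes closed under convex order, and showed that the empirical mean attains it. For index policies, robust estimation is needed only to profit from a gap, and each additional discounted reward improves the exponent of $T$ by an explicit amount.

Our guarantees concern expected regret, and the credits are tuned to known noise classes. Theorem~\ref{thm:price} does not cover randomized or time-dependent indices. For growing $r$, it matches Theorem~\ref{thm:gap} only up to a polynomial factor in $r$ or a doubling of $r+1$. Removing these two restrictions remains open.

\begin{thebibliography}{99}
\bibitem{robbins} H. Robbins, ``Some aspects of the sequential design of experiments,'' \emph{Bull. Amer. Math. Soc.}, vol. 58, 1952.
\bibitem{lai} T. L. Lai and H. Robbins, ``Asymptotically efficient adaptive allocation rules,'' \emph{Adv. Appl. Math.}, vol. 6, 1985.
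\bibitem{auer} P. Auer, N. Cesa-Bianchi, and P. Fischer, ``Finite-time analysis of the multiarmed bandit problem,'' \emph{Mach. Learn.}, vol. 47, 2002.
\bibitem{moss} J.-Y. Audibert and S. Bubeck, ``Minimax policies for adversarial and stochastic bandits,'' in \emph{COLT}, 2009.
\bibitem{bubeck} S. Bubeck, N. Cesa-Bianchi, and G. Lugosi, ``Bandits with heavy tail,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
\bibitem{wei} L. Wei and V. Srivastava, ``Minimax policy for heavy-tailed bandits,'' arXiv:2007.10493, 2020.
\bibitem{leelim} K. Lee and S. Lim, ``Minimax optimal bandits for heavy tail rewards,'' \emph{IEEE Trans. Neural Netw. Learn. Syst.}, vol. 35, 2024.
\bibitem{huang} J. Huang, Y. Dai, and L. Huang, ``Adaptive best-of-both-worlds algorithm for heavy-tailed multi-armed bandits,'' in \emph{ICML}, 2022.
\bibitem{chen} Y. Chen, J. Huang, Y. Dai, and L. Huang, ``uniINF: Best-of-both-worlds algorithm for parameter-free heavy-tailed MABs,'' in \emph{ICLR}, 2025.
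\bibitem{agrawal} S. Agrawal, S. Juneja, and W. M. Koolen, ``Regret minimization in heavy-tailed bandits,'' in \emph{COLT}, 2021.
\bibitem{baudry} D. Baudry, K. Suzuki, and J. Honda, ``A general recipe for the analysis of randomized multi-armed bandit algorithms,'' arXiv:2303.06058, 2023.
\bibitem{genalti} G. Genalti and A. M. Metelli, ``Parameter-free heavy-tailed bandits,'' arXiv:2607.29460, 2026.
\bibitem{do} T. N. Do and H. D. Nguyen, ``Visible tails: Characterizing adaptation to unknown moments in heavy-tailed bandits,'' arXiv:2611.12140, 2026.
\bibitem{vakili} S. Vakili, K. Liu, and Q. Zhao, ``Deterministic sequencing of exploration and exploitation for multi-armed bandit problems,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol. 7, 2013.
\bibitem{simchi} D. Simchi-Levi, Z. Zheng, and F. Zhu, ``A simple and optimal policy design for online learning with safety against heavy-tailed risk,'' in \emph{NeurIPS}, 2022.
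\bibitem{leeoh} H. Lee and M. Oh, ``Minimax optimal reinforcement learning with quasi-optimism,'' in \emph{ICLR}, 2025.
\bibitem{liu} Z. Liu, ``Online convex optimization with heavy tails: Old algorithms, new regrets, and applications,'' arXiv preprint, 2025.
\bibitem{fatkhullin} I. Fatkhullin, F. H\"ubler, and G. Lan, ``Can SGD handle heavy-tailed noise?'' arXiv preprint, 2025.
\bibitem{lindley} D. V. Lindley, ``The theory of queues with a single server,'' \emph{Proc. Cambridge Philos. Soc.}, vol. 48, 1952.
\bibitem{kingman} J. F. C. Kingman, ``Some inequalities for the queue GI/G/1,'' \emph{Biometrika}, vol. 49, 1962.
\bibitem{klass} M. J. Klass, ``Precision bounds for the relative error in the approximation of $E|S_n|$ and extensions,'' \emph{Ann. Probab.}, vol. 8, 1980.
\bibitem{huber} P. J. Huber, ``Robust estimation of a location parameter,'' \emph{Ann. Math. Statist.}, vol. 35, 1964.
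\bibitem{book} T. Lattimore and C. Szepesv\'ari, \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem{mori} T. Mori, ``The strong law of large numbers when extreme terms are excluded from sums,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol. 36, 1976.
\end{thebibliography}

\end{document}
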